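# The best convergence rate of self-adaptive evolution strategies in spherical problems: an example and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast the self-adaptive $(1,\lambda)$-evolution strategy with Gaussian mutations can converge on the sphere when the distribution of its step length factors is chosen freely. The number of offspring $\lambda\ge2$ is fixed, and the dimension $d$ goes to infinity. A two-point distribution asymptotically reaches the rate of the best adaptive strategy, which knows its distance to the optimum. The smallest relative loss of speed over all distributions is equivalent to $(v\ln d/(4d))^{2/3}$, where $v$ is the variance of the maximum of $\lambda$ standard Gaussian variables. In contrast, distributions that are invariant under inversion, such as the usual lognormal ones, lose a fixed fraction of the speed however they are tuned.

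*Keywords:* Evolution strategies; Self-adaptation; Convergence rate; Lower bounds; Markov chains

## 1. Introduction

The sphere model has long been the yardstick for step length control in evolution strategies (ES). Consider the minimization of $\|x\|^2$, $x\in\mathbb R^d$, by a $(1,\lambda)$-ES with Gaussian mutations. Let $c=c_{1,\lambda}$ and $v$ be the mean and the variance of the maximum of $\lambda$ independent standard Gaussian variables. According to the rate-of-progress theory, the best step length is close to $c\|x\|/d$, and it decreases $\ln\|x\|$ by about $c^2/(2d)$ per generation [5]. Bienvenüe and François [6] proved that the *adaptive* strategy, whose step length is proportional to $\|x\|$, has an almost sure linear rate. Auger and Hansen [3] showed that this type of rule is optimal. However, it requires the distance to the optimum.

A *self-adaptive* strategy does without this information. Each offspring multiplies the step length by a random factor $\eta$, and the factor of the best offspring is kept. Bienvenüe and François expressed the rate through an induced Markov chain, under a recurrence hypothesis. A chaotic example with factors $1/2$ and $2$ led them to ask how much the dynamics depend on the sampling distributions.

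Auger [2] later gave stability conditions for the induced chain in one dimension. For related non-elitist rules, Touré et al. [15] proved that a rate exists, and convergence is known for small learning rates [1,10]. For the $(1+1)$-ES with a success rule, the rate on the sphere is known to have order $1/d$ [13]. On bit strings, self-adaptation can achieve the optimal order of running time [8]. None of these results tells whether self-adaptation can reach the constant $c^2/2$. The closest work is Beyer's approximate analysis of lognormal and two-point factors [4,5], in which the fluctuations of the step length reduce the progress.

The purpose of this paper is to optimize over all distributions $\nu$ of $\eta$, which may depend on $d$. Let $\kappa_d(\nu)$ be the almost sure rate of $\ln\|X_n\|$, defined in Section 2. We prove that, for fixed $\lambda\ge2$ and $d\to\infty$,

$$\inf_\nu\kappa_d(\nu)=-\frac{c^2}{2d}\Big(1-(1+o(1))\,\varepsilon_d^2\Big),\qquad \varepsilon_d=\Big(\frac{v\ln d}{4d}\Big)^{1/3}.\tag{1}$$

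The best adaptive strategy has rate $-\frac{c^2}{2d}(1+O(1/d))$. Hence self-adaptation matches it to first order, and Eq. (1) gives the leading term of the gap.

Section 2 studies a single step. Section 3 presents the two-point example. Section 4 shows that a fixed fraction of the speed is lost when $\eta$ and $1/\eta$ have the same distribution. Section 5 proves the lower bound in Eq. (1), with no assumption on $\nu$.

## 2. The self-adaptive $(1,\lambda)$-evolution strategy

Fix $\lambda\ge2$. Throughout, $d$ is large enough. The letters $a,C$ denote positive constants that may change from line to line. They depend on $\lambda$ and on parameters fixed within a proof, but never on $d$, $\nu$ or the current state. We write $A\lesssim B$ for $A\le CB$.

Let $X_0\ne0$ and $\sigma_0>0$. At each generation, draw independently $\xi^1,\dots,\xi^\lambda$ from $\mathcal N(0,I_d)$ and $\eta^1,\dots,\eta^\lambda$ from a distribution $\nu$ on $(0,\infty)$. Let $\star$ be the label that minimizes $\|X_n+\sigma_n\eta^i\xi^i\|$, and set

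$$\sigma_{n+1}=\sigma_n\eta^\star,\qquad X_{n+1}=X_n+\sigma_{n+1}\xi^\star .$$

Let $r_n=\|X_n\|$. Then $Z_n=r_n/\sigma_n$ is a Markov chain [6, Lemma 4.1]. We use the coordinate $w_n=\ln(d/(cZ_n))$, which vanishes when $\sigma_n=cr_n/d$. Given $w_n=w$, put

$$\theta_i=\ln\eta^i,\quad S_i=ce^{w+\theta_i},\quad N_i=-\frac{\langle\xi^i,X_n\rangle}{r_n},\quad Q_i=\frac{\|\xi^i\|^2}d,\quad Q_i'=Q_i-\frac{N_i^2}d .$$

The variable $N_i$ is standard Gaussian, and $dQ'_i$ is an independent $\chi^2_{d-1}$ variable. Offspring $i$ has norm $r_ne^{-\Gamma_i/d}$, where

$$\Gamma_i=-\frac d2\ln\Big(1-\frac{2Y_i}d\Big),\qquad Y_i=S_iN_i-\frac{S_i^2Q_i}2 .$$

Call $\Gamma=\max_i\Gamma_i$ the *gain*. The next state is $w'=w+\theta_\star+\Gamma/d$. Maximizing over $S_i$ gives the upper bound in

$$Y_i\le\Gamma_i\le N_i^2/(2Q_i').\tag{2}$$

In particular, the positive part $\Gamma_+$ has a uniformly bounded fourth moment. The triangle inequality gives

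$$|e^{-w'}-e^{-w-\theta_\star}|\le c\|\xi^\star\|/d .\tag{3}$$

**Lemma 2.1.** *If $(w_n)$ has an invariant probability $\pi$, then it is positive Harris-recurrent, and $\frac1n\ln r_n\to-E_\pi\Gamma/d\in(-\infty,\infty]$. Otherwise, $\liminf\frac1n\ln r_n\ge0$. Both statements hold almost surely from every initial condition.*

**Proof.** The chain $(Z_n)$ is Feller on $[0,\infty)$, because ties have probability zero. Its transition probabilities are equivalent to the Lebesgue measure. An invariant probability is therefore ergodic and equivalent to the Lebesgue measure. The ergodic theorem applies from almost every state, and hence, after one step, from every state. This proves the first statement.

By the law of large numbers for martingales and the Feller property, almost surely every vague limit $\pi$ of the empirical measures of $(Z_n)$ satisfies $\pi P\le\pi$, where $P$ is the kernel. Both sides have the same mass, so $\pi$ is invariant. If there is no invariant probability, the fraction of time spent in any compact set thus tends to zero. By (2) and dominated convergence, $E[\Gamma_+\mid Z_n=z]\to0$ as $z\to\infty$. The time average of $\Gamma_+$ then tends to zero. □

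Let $\kappa_d(\nu)$ be the limit in the first case, and $0$ in the second case. Define the *relative loss* by

$$\kappa_d(\nu)=-\frac{c^2}{2d}\,\big(1-\operatorname{loss}(\nu)\big).$$

We need to know that a mixture of step lengths cannot improve on the single length $S=c$. Let $N$ be standard Gaussian, with density $\varphi$ and distribution function $\Phi$. Let $M_s$ be the maximum of $\lambda-1$ further independent copies of $sN-s^2/2$, and set

$$\Psi(s,S)=\lambda E(SN-S^2/2-M_s)_+ .$$

**Lemma 2.2.** *For all real $x$, we have $\Psi(c,ce^x)\le\Psi(c,c)-a\min(1,x^2)$.*

**Proof.** Let $j=\lambda-1$. The distribution function of $M_c$ is $H(y)=\Phi(y/c+c/2)^j$, and

$$\partial_S\Psi(c,S)=\lambda E[(N-S)H(SN-S^2/2)]=\lambda S\,E[(H'-H)(SN-S^2/2)].\tag{4}$$

At $S=c$, this equals $\lambda E[(N-c)\Phi(N)^j]=0$. It suffices to write (4) as the product of a smooth positive function and a function with negative derivative. We use Sampford's inequalities [14]: the function $m=\varphi/\Phi$ is convex, and $m'=-m(x+m)\in(-1,0)$. In particular, $\ln m$ is strictly concave.

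Suppose that $\lambda=2$. With $t^2=c^2+S^2$ and $x=c^2/t-t/2$, the last expectation in (4) is $\Phi(x)(m(x)-t)/t$. The derivative of $m(x)-t$ with respect to $t$ is $|m'(x)|(c^2/t^2+1/2)-1$. It is negative if $t^2\ge2c^2$. Otherwise $x>0$, so $|m'(x)|\le2/\pi$, and the derivative is at most $3/\pi-1<0$.

Now suppose that $j\ge2$, and let $\rho(y)=H'(y)/H(y)=(j/c)\,m(y/c+c/2)$. We first show that $\rho(0)>1$. Integration by parts gives $c=jE\,m(\max_iN_i)$. Let $B=c/2+m(c/2)$. Bound $\ln m$ by its tangent at $c/2$, and use the Gaussian concentration inequality $Ee^{-B(\max_iN_i-c)}\le e^{B^2/2}$ [7, Theorem 5.5]. We obtain

$$1<\rho(0)e^{B(B-c)/2}.$$

If $\rho(0)\le1$, then $m(c/2)\le c/2$ and $B\le c$, a contradiction. By convexity, it follows that $\rho(y)+\rho(-y)>2$ for all $y$.

Up to a positive factor, (4) equals $\int_0^\infty k(y)e^{-y^2/(2S^2)}dy$, where

$$k(y)=e^{y/2}H(-y)(\rho_--1)-e^{-y/2}H(y)(1-\rho_+),\qquad\rho_\pm=\rho(\pm y).$$

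We have $k(0)>0$. Let $y>0$ be a zero of $k$, so that $\rho_+<1<\rho_-$. The function $\beta=-\rho'/\rho=y/c^2+1/2+\rho/j$ is increasing. The logarithmic derivative of the ratio of the two terms of $k$ is

$$2-(\rho_-+\rho_+)\Big(1-\frac1j\Big)-\Big[\frac{\beta(y)}{1-\rho_+}-\frac{\beta(-y)}{\rho_--1}\Big].\tag{5}$$

Since $H(y)\ge e^{2y}H(-y)$, the equation $k(y)=0$ gives $\rho_--1\ge e^y(1-\rho_+)$. Also, $\rho_+\ge e^{-\beta(y)y}$. The bracket is therefore at least

$$\frac{\beta(y)(1-e^{-y})}{1-e^{-\beta(y)y}}\ge\min(\beta(y),1)\ge\frac2j,$$

where we used $\beta(0)>1/2+1/j$. Thus (5) is negative, and $k'<0$ at every zero of $k$.

As (4) vanishes at $S=c$, the function $k$ has exactly one zero $y_0$. The function $S\mapsto\int_0^\infty k(y)e^{-(y^2-y_0^2)/(2S^2)}dy$ then has a negative derivative. □

Let $\theta=\ln\eta$, and let $\hat\theta$ be its projection on $[-1,1]$. Put

$$\tau^2=E\hat\theta^2,\qquad\tau_1=E|\hat\theta|,\qquad\zeta=\max(\Gamma,-\ln d).$$

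**Lemma 2.3.** *There is a constant $C_0$ such that, with $\bar c=c^2/2+C_0/d$ and $L(w)=\bar c-E_w\zeta$,*

$$L(w)\ge aE\min(1,(w+\theta)^2)\quad\text{for all }w,\tag{6}$$

$$L(w)\ge\tfrac{c^2}2(e^w-1)^2-C|w|\tau_1\quad\text{for }|w|\le a.\tag{7}$$

**Proof.** Let $s\in[c/2,2c]$ and $g(y)=E(y-M_s)_+$. Let $F$ and $F_s$ be the distribution functions of $\zeta_1=\max(\Gamma_1,-\ln d)$ and of $sN-s^2/2$. By convexity,

$$E_w\zeta-\Big(cs-\frac{s^2}2\Big)=\int(F_s^\lambda-F^\lambda)\le\lambda\int F_s^{\lambda-1}(F_s-F)=\lambda Eg(\zeta_1)-\Psi(s,s).$$

The function $g$ is convex and increasing, $g'$ and $g''$ are bounded, and all three have Gaussian decay at $-\infty$. We have $g(-\ln d)\lesssim1/d$, and $\Gamma_1-Y_1\lesssim\Gamma_1^2/d$ when $\Gamma_1\ge-\ln d$. Hence

$$g(\zeta_1)\le g(S_1N_1-S_1^2Q'_1/2)+C(1+\Gamma_+^2)/d .$$

Uniformly in $S$, the function $q\mapsto Eg(SN-S^2q/2)$ has two bounded derivatives for $q\ge1/2$, and it is $O(1/q)$ for $q<1/2$. Expand it at $q=1$. Both $E(Q_1'-1)$ and $E(Q'_1-1)^2$ are $O(1/d)$, and the event $Q_1'<1/2$ has an exponentially small contribution. We obtain

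$$E_w\zeta\le cs-s^2/2+E[\Psi(s,ce^{w+\theta})-\Psi(s,s)]+C_0/d .$$

Taking $s=c$ gives (6), by Lemma 2.2.

Now take $s=ce^w$. The bracket is smooth in $(w,\theta)$, nonpositive at $w=0$, and zero at $\theta=0$. So it is at most $C|w\theta|$ for $|\theta|\le1$. For $|\theta|>1$ and small $|w|$ it is negative, by Lemma 2.2 and the bound $|\Psi(s,S)-\Psi(c,S)|\lesssim|s-c|$. This gives (7). □

**Comments.** Taking $\eta=1$ shows that no adaptive strategy has a mean gain above $\bar c$. At $w=0$, the offspring with the largest $N_i$ has a mean gain of at least $c^2/2-O(1/d)$, by (2). The best adaptive rate is thus $-\frac{c^2}{2d}(1+O(1/d))$, as stated in the introduction.

## 3. Example of nearly optimal self-adaptation

Consider the two-point distribution

$$\eta=\begin{cases}e^{-\mu/d}&\text{with probability }1-p,\\ d&\text{with probability }p,\end{cases}\qquad\mu=\frac{c^2}2(1-\varepsilon^2),\quad p=\frac{\ln d}d.\tag{8}$$

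Call the corresponding offspring *short* and *long*. While short offspring are selected, $\sigma_n$ decreases deterministically, and $w_n$ has a drift close to $\frac{c^2}{2d}(\varepsilon^2-w^2)$ near zero. The distance $r_n$ therefore follows the step length, and $w_n$ stays near $\varepsilon$. Occasionally $w_n$ crosses $-\varepsilon$, and the step length collapses. Long offspring then become competitive, and they restore it.

**Theorem 3.1.** *Let $\lambda\ge2$ and $\gamma>1$ be fixed, and let $\nu$ be given by Eq. (8) with $\varepsilon=\gamma\varepsilon_d$. For large $d$, the chain $(Z_n)$ is positive Harris-recurrent, and*

$$\operatorname{loss}(\nu)=(1+o(1))\,\gamma^2\varepsilon_d^2\quad\text{as }d\to\infty.$$

**Proof.** For $\alpha\in(0,1)$, choose a smooth nondecreasing function $A$ such that $A(-\alpha)=0$, $A'(x)=\alpha(1-x^2)$ on $[-\alpha,\alpha]$, and $A'=0$ outside $[-1,1]$. Fix $\alpha$ so close to $1$ that $\gamma^3A(\alpha)>4/3$. Define

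$$W(w)=\exp\Big(-\frac{d\varepsilon^3}vA(w/\varepsilon)\Big),\qquad K(w)=(2-\ln d-w)_+,\qquad\mathcal V=2\min(1,W)+2K .$$

Then $W(\alpha\varepsilon)\le d^{-1/3-a}$. Let $P_w(\text{long})$ be the probability of selecting a long offspring. We claim that

$$E_w\mathcal V(w')-\mathcal V(w)+P_w(\text{long})\le d^{-5/3-a}\quad\text{for all }w.\tag{9}$$

As a function of $e^{-w}$, $K$ is Lipschitz with constant $e^2/d$. By (3),

$$|K(w')-K(w+\theta_\star)|\lesssim\|\xi^\star\|/d^2 .$$

Let $\mathcal E$ be the event that all the $\|\xi^i\|$ lie in $[\sqrt d/2,2\sqrt d]$. Its complement contributes $O(e^{-ad})$ to (9). On $\mathcal E$, the right-hand side of (3) is $o(\varepsilon)$, and $K$ increases by $O(1/d)$ at most. If in addition $w\ge3-\ln d$, then $K(w')=0$.

*Case $w\le-\alpha\varepsilon$.* Here $\min(1,W)$ equals $1$ and cannot increase. Suppose that a long offspring is selected on $\mathcal E$. If $w\ge1-\ln d$, then $w'\ge1/2$ and $W(w')=o(1)$. If $w<1-\ln d$, then $K$ decreases by at least $1-o(1)$. In both cases, $\mathcal V$ decreases by at least $3/2$. The left-hand side of (9) is therefore at most

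$$-\tfrac12P_w(\text{long})+(C/d)\,\mathbf 1_{\{w<3-\ln d\}}+O(e^{-ad}).$$

When $w<3-\ln d$, a long offspring has $S_i\le ce^3$. With probability bounded below, it has $Y_i>0$ while the other $N_k$ are negative, and it is then selected. Thus $P_w(\text{long})\ge ap$ in this range, and (9) follows.

*Case $w>-\alpha\varepsilon$.* Here $Z_n\lesssim d$. On $\mathcal E$, long offspring have norm of order $\sigma_nd^{3/2}$, so they lose against any short offspring. Hence $P_w(\text{long})\le p^2+O(e^{-ad})$. If $w\ge2\varepsilon$, then $w'\ge\varepsilon$ on $\mathcal E$, and $\mathcal V$ does not change.

It remains to treat $x=w/\varepsilon\in(-\alpha,2)$. The event that all offspring are long contributes $O(p^2)$. Condition on its complement. Let $D=Y_i-\mu$, where $i$ is the short offspring with the largest $N_i$. By (2), $w'\ge w+D/d$. All offspring are short with probability $1-O(p)$, and $p=o(\varepsilon^2)$. Therefore

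$$ED=\tfrac{c^2}2\varepsilon^2(1-x^2)+o(\varepsilon^2),\qquad ED^2=c^2v+o(1),\qquad Ee^{|D|}\le C.$$

The first two derivatives of $\ln W$ are $O(d\varepsilon^2)$ and $O(d\varepsilon)$. As $W$ is nonincreasing and $\varepsilon/d=o(\varepsilon^4)$, Taylor's formula gives

$$\frac{EW(w')}{W(w)}\le1-\frac{c^2\varepsilon^4}{2v}\Big[A'(x)\big(1-x^2-A'(x)\big)+o(1)\Big].$$

The bracket is positive for $|x|\le\alpha$. For $\alpha<x<2$, the mean increase of $W$ is at most $C\varepsilon^4W(\alpha\varepsilon)$. This proves (9), after decreasing $a$.

Let $J_n$ count the long offspring selected before time $n$. The increments of $J_n+\mathcal V(w_n)$ have bounded variance for fixed $d$. By (9) and the law of large numbers for martingales,

$$\limsup\,(J_n+\mathcal V(w_n))/n\le d^{-5/3-a}\quad\text{a.s.}$$

On the other hand,

$$\ln r_n=\ln(d\sigma_0/c)-n\mu/d+(\ln d+\mu/d)J_n-w_n,$$

and $-w_n\le K(w_n)+\ln d$. Hence $\limsup\frac1n\ln r_n\le-\mu/d+o(\varepsilon^2/d)<0$. By Lemma 2.1, the chain is positive Harris-recurrent and the limit exists. Along the returns of $w_n$ to $[-1,1]$, the same identity shows that the limit is at least $-\mu/d$. □

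**Comments.** The theorem includes $\lambda=2$, for which unbiased self-adaptation fails to increase the step length even on linear functions [11].

## 4. Remarks on symmetric distributions

The example selects almost the same factor at almost every step. This section shows that every nearly optimal distribution must do so, and deduces that symmetric distributions cannot be nearly optimal.

Let $\circ$ be the label of the largest $N_i$, and define

$$q_w(\theta)=P_w(\star=1\mid\theta_1=\theta),\qquad f_w(\theta)=P_w(\star\ne\circ\mid\theta_1=\theta).$$

The distribution of $\theta_\star$ has the positive density $\lambda q_w$ with respect to that of $\theta$, and $|q_w-1/\lambda|\le f_w$.

**Lemma 4.1.** *We have $f_w(\theta)\lesssim(1+e^w)(|\hat\theta|+\tau_1+d^{-1/2})$. Moreover, $q_w(\theta)\ge a$ when $w\le1$ and $\theta\le1$.*

**Proof.** Condition on the $\theta_i$ and the $Q'_i$, and suppose that $\max_i|\theta_i|\le1$. With $s=ce^w$,

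$$|Y_i/s+s/2-N_i|\le u(1+N_i^2),\qquad u=C(1+s)\big(\max_k|\theta_k|+\max_k|Q'_k-1|+1/d\big).$$

If $\star\ne\circ$, then some pair $i\ne k$ satisfies $|N_i-N_k|\le u(2+N_i^2+N_k^2)$. Polar coordinates show that this has probability $O(u)$. If $\max_i|\theta_i|>1$, bound the probability by $1=\max_i|\hat\theta_i|$. Integration gives the first claim. For the second, consider the event that $Y_1>0$ and the other $N_i$ are negative. □

Put $V(w)=\min((e^w-1)^2,d)$ and $\omega=\tau^2+1/d$.

**Lemma 4.2.** *Let $d^{-1/2}\le\varepsilon\le a$, and assume that there is an invariant probability $\pi$ with*

$$\bar c-E_\pi\Gamma\le c^2\varepsilon^2/2.\tag{10}$$

*Then*

$$\pi(V)+\tau^2\lesssim\varepsilon^2,\qquad E_\pi[\hat\theta_\star^2;\,|w|\le1]+E[\hat\theta^2;\,\theta\le1]\lesssim\varepsilon\omega,\qquad\tau_1^2\lesssim\varepsilon^3.$$

**Proof.** Let $F(w)=\tanh(w/2)$ and $R=F(w')-F(w+\theta_\star)$. The function $F$ is Lipschitz both in $w$ and in $e^{-w}$. By (3),

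$$|R|\lesssim\min(|\Gamma|,\max_i\|\xi^i\|)/d.\tag{11}$$

We have $\pi(L)\lesssim\varepsilon^2$, and $F(w+\theta_\star)^2\le\sum_i\min(1,(w+\theta_i)^2)$. Stationarity, (6) and (11) give $\pi(F^2)=E_\pi F(w')^2\lesssim\varepsilon^2$. Using (6) again, we get $\tau^2\lesssim\varepsilon^2$.

With probability bounded below, all offspring have $\theta_i\ge-1$, $N_i\le0$ and $Q_i\ge1/2$. Hence $E_w\Gamma\le C-a\min(e^{2w},d)$. It follows that $V(w)\lesssim\bar c-E_w\Gamma+F(w)^2$, and so $\pi(V)\lesssim\varepsilon^2$.

Since $|\Gamma|\le\Gamma_++|Y_1|$, Eq. (11) also yields

$$E_w[|R|;\theta_1\le1]\lesssim\frac{1+V(w)}d,\qquad E_w[|R|;\theta_1>1]\lesssim\frac{\tau^2}{\sqrt d},\qquad E_\pi R^2\lesssim\frac{\varepsilon^2}d.\tag{12}$$

For the last bound, use $|\Gamma|$ on $\{w\le1,\theta_1\le1\}$, and use $\max_i\|\xi^i\|$ on the complement, which has probability $O(\varepsilon^2)$.

We have $F(w+\theta_\star)-F(w)=F'(w)\hat\theta_\star+O(\hat\theta_\star^2)$ and $E_w\hat\theta_\star^2\le\lambda\tau^2$. As $F'(w)(1+e^w)$ is bounded, Lemma 4.1 gives

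$$E_wF(w')-F(w)=F'(w)E\hat\theta+E_wR+O(\tau^2+\tau d^{-1/2}).\tag{13}$$

The left-hand side has mean zero under $\pi$, and $\pi(F')\ge1/4$. Thus $|E\hat\theta|\lesssim\omega$, and (13) is $O(\omega(1+V(w)))$. By stationarity,

$$E_\pi(F(w')-F(w))^2=-2E_\pi[F(w)(F(w')-F(w))]\lesssim\omega\,\pi(|F|+V)\lesssim\varepsilon\omega.$$

By (12), the same bound holds with $w+\theta_\star$ in place of $w'$. For $|w|\le1$, we have $|F(w+\theta_\star)-F(w)|\ge a|\hat\theta_\star|$. This bounds $E_\pi[\hat\theta_\star^2;|w|\le1]$. The second part of Lemma 4.1 then bounds $E[\hat\theta^2;\theta\le1]$. Finally, $\tau_1\le E[\hat\theta^2;\theta\le1]^{1/2}+\tau^2$. □

**Theorem 4.1.** *For every $\lambda\ge2$, there are $a_\lambda>0$ and $d_\lambda$ such that $\operatorname{loss}(\nu)\ge a_\lambda$ whenever $d\ge d_\lambda$ and $\eta$ has the same distribution as $1/\eta$.*

**Proof.** Otherwise, there is a sequence of such distributions for which (10) holds with $d\to\infty$, $\varepsilon\to0$ and $\varepsilon\ge d^{-1/2}$. By symmetry, $E\hat\theta=0$ and

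$$\tau^2\le2E[\hat\theta^2;\theta\le1]\lesssim\varepsilon(\tau^2+1/d).$$

Hence $\tau^2=o(1/d)$. Integrating (13) gives $dE_\pi R\to0$.

However, $w$ and the $\theta_i$ tend to zero in probability. So $dR$ converges in distribution to $F'(0)(cN_\circ-c^2/2)$. It is bounded in $L^2$ on $\{w\le1,\theta_1\le1\}$. By (12), the complement contributes $O(\pi(V)+\tau^2\sqrt d)=o(1)$ to its mean. Thus $dE_\pi R\to c^2/4$, a contradiction. □

**Comments.** The theorem covers $\eta=e^{\tau_0N}$ for every learning parameter $\tau_0$. It also covers the equiprobable factors $\beta$ and $1/\beta$ for every $\beta>0$. These parameters may depend on $d$.

## 5. A lower bound for all distributions

We now show that no distribution has an asymptotically smaller loss than the examples of Section 3. The first step is to check that the selected factor carries very little information about the state. Let

$$h(w,\tilde w)=1-\lambda E\sqrt{q_w(\theta)q_{\tilde w}(\theta)}$$

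be the squared Hellinger distance between the distributions of $\theta_\star$ at $w$ and at $\tilde w$.

**Lemma 5.1.** *Assume (10) with $\varepsilon=\gamma\varepsilon_d$ and $\gamma>0$ fixed. If $|w-\tilde w|\le1/\ln d$, then*

$$h(w,\tilde w)\lesssim(w-\tilde w)^2\,(\varepsilon^3+\varepsilon^2V(w))\ln^4d .$$

**Proof.** By rotation invariance, we may take the direction of $X_n$ to be uniform and independent of the mutations. Let $y\in\mathbb R^\lambda$ be its projection on the span of $\xi^1,\dots,\xi^\lambda$, written in an orthonormal basis. Given the mutations, $y$ has a density proportional to $(1-\|y\|^2)_+^{(d-\lambda-2)/2}$. The label $\star$ depends on $(w,y)$ only through $e^{-w}y$. Differentiating the density of $e^{-w}y$ gives

$$\partial_wq_w(\theta)=E[D\,\mathbf 1_{\{\star=1\}}\mid\theta_1=\theta],\qquad D=\lambda-(d-\lambda-2)\frac{\|y\|^2}{1-\|y\|^2}.$$

The last fraction is a ratio of independent $\chi^2_\lambda$ and $\chi^2_{d-\lambda}$ variables. Hence $ED=0$, and $E[D^2;|D|>C\ln d]\le d^{-10}$ for a suitable $C$. Moreover, $D$ is symmetric in the offspring, so $E[D\mathbf 1_{\{\circ=1\}}]=0$. We obtain

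$$|\partial_wq_w|\lesssim\min(q_w,f_w)\ln d+d^{-10},\qquad(\partial_wq_w)^2/q_w\lesssim q_w\ln^2d+d^{-10},\tag{14}$$

where the second bound uses the Cauchy–Schwarz inequality.

If $f_w\le1/(2\lambda)$, then $q_w\ge1/(2\lambda)$, and we use the first bound. Otherwise we use the second. In both cases, $(\partial_wq_w)^2/q_w\lesssim q_wf_w^2\ln^2d+d^{-10}$. Put $t(w)=E_w\hat\theta_\star^2$. By Lemmas 4.1 and 4.2, the Fisher information satisfies

$$I(w):=\lambda E\frac{(\partial_wq_w(\theta))^2}{q_w(\theta)}\lesssim\min\big\{1,(1+e^w)^2(t(w)+\varepsilon^3)\big\}\ln^2d .$$

We have $t\lesssim\varepsilon^2$ everywhere. By (14), $t+d^{-10}$ varies by a bounded factor on the interval $|w|\le2/\ln d$. This interval has $\pi$-probability $1-o(1)$, so Lemma 4.2 gives $t\lesssim\varepsilon^3$ on it.

If $|w|\le1/\ln d$, it follows that $I\lesssim\varepsilon^3\ln^2d$ between $w$ and $\tilde w$. Otherwise, on this segment,

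$$I\lesssim\varepsilon^2(1+V(w))\ln^2d\lesssim\varepsilon^2V(w)\ln^4d .$$

To conclude, use $h(w,\tilde w)\le(w-\tilde w)^2\sup I/8$, the supremum being taken over the segment. □

**Theorem 5.1.** *Let $\lambda\ge2$ and $0<\gamma<1$. There is $d_0(\lambda,\gamma)$ such that the following holds for all $d\ge d_0$. For every distribution $\nu$ on $(0,\infty)$ and every initial condition,*

$$\liminf_{n\to\infty}\frac1n\ln r_n\ge-\frac{c^2}{2d}(1-\gamma^2\varepsilon_d^2)\quad\text{a.s.}$$

The proof compares a stationary run with a slightly unlucky one. Bad luck is produced by a change of measure, as in the theory of exit from a metastable state [9]. By Lemma 5.1, both runs can be given the same step lengths, so self-adaptation cannot help the unlucky run.

**Proof.** Suppose that the claim fails along a sequence $d\to\infty$. Increase $\gamma$ slightly, keeping $\gamma<1$. By Lemma 2.1, condition (10) then holds with $\varepsilon=\gamma\varepsilon_d$.

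Choose $\alpha>1$ with $\alpha^4\gamma^3<1$, and $t_0$ with $\alpha\tanh(\alpha t_0)>1$. Define

$$x^*(t)=\alpha\tanh(\alpha(t-t_0)),\qquad U(t)=2(\alpha^2-x^*(t)^2)\,\mathbf 1_{\{0\le t\le2t_0\}}.$$

Since $dx^*/dt=\alpha^2-x^{*2}$, we have $\int U^2dt\le16\alpha^3/3$. Put

$$\Delta=c^2\varepsilon/(2d),\qquad T=\lfloor t_1/\Delta\rfloor,\qquad b=(\ln d)^{-7},$$

where the constant $t_1>2t_0$ will be chosen at the end. In this proof, subscripts denote time.

Define the loss of one step as $\Lambda=L(w)+\zeta-\Gamma$. Then $\Lambda\ge L(w)\ge0$, and $E_\pi\Lambda\le c^2\varepsilon^2/2$ by (10). Along a run,

$$\Gamma_k=\bar c-\Lambda_k+M_k,$$

where $M_k=\zeta_k-E_{w_k}\zeta$ is a martingale increment. Splitting according to whether the first offspring has $|w+\theta|\le1$, we get from (2) and (6)

$$E_w\zeta^2\lesssim1+L(w)\ln^2d .\tag{15}$$

*Step 1: the unlucky run.* Let $\zeta'=\min(\zeta,\ln d)$, and set

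$$\psi=(\zeta'-E_w[\zeta'\mid\theta_\star])\,\mathbf 1_{\{|w|\le2/\ln d\}},\qquad u_k=\varepsilon^2U(k\Delta)/(2v).$$

The *tilted chain* starts from $\pi$. Its step $k$ has density $1-u_k\psi$ with respect to the usual distribution of $(\theta_\star,\Gamma)$. We have $|u_k\psi|=o(1)$, and the tilt leaves the distribution of $\theta_\star$ given $w$ unchanged.

Uniformly in $|w|\le2/\ln d$, we claim that

$$E_w\psi^2\to c^2v,\qquad E_w[\zeta\psi]\to c^2v.\tag{16}$$

Indeed, $\zeta$ and $\zeta'$ differ from $cN_\circ-c^2/2$ by $o(1)$ in probability. This also holds in $L^2$, since their fourth moments are $O(1+\tau^2\ln^4d)$. Next, $N_\circ$ is independent of $\theta_\circ$. For every function $g$ with $|g|\le1$, Lemma 4.1 therefore gives

$$|E[(N_\circ-c)g(\theta_\star)]|\lesssim P_w(\star\ne\circ)^{1/2}\to0 .$$

So $E[N_\circ\mid\theta_\star]\to c$ in $L^1$, and hence in $L^2$. This proves (16).

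Mark the variables of the tilted chain with a tilde. Then

$$\tilde\Gamma_k=\bar c-\tilde\Lambda_k-s_k+\tilde M_k,\qquad s_k=u_kE_{\tilde w_k}[\zeta\psi]\ge0,$$

where $\tilde M_k$ is a martingale increment for the tilted chain. By (16), $s_k=\frac{c^2}2\varepsilon^2(U(k\Delta)+o(1))$ when $|\tilde w_k|\le2/\ln d$. Otherwise $s_k=0$.

Let $\mathcal R$ be the likelihood ratio of the first $T$ steps. We have

$$\frac{c^2v}2\sum_ku_k^2\sim\frac{d\varepsilon^3}{4v}\int U^2dt\le\frac{\alpha^3\gamma^3}3\ln d .$$

Expanding $(1-u_k\psi)^\alpha$ to second order gives $E_\pi\mathcal R^\alpha\le d^{(\alpha-1)\alpha^4\gamma^3/3+o(1)}$. By Markov's inequality, the event $\sum_{k<T}\Lambda_k>bd$ has probability $O(\varepsilon/b)=d^{-1/3+o(1)}$ for the stationary chain. By Hölder's inequality, its probability for the tilted chain is at most

$$\big(d^{(\alpha^4\gamma^3-1)/3+o(1)}\big)^{(\alpha-1)/\alpha}\to0 .$$

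Stop each of the two martingales before the sum of $L$ along its chain exceeds $bd$. By (15), its variance is then $O(d/\varepsilon)=O(\varepsilon^2d^2/\ln d)$. Apply Doob's inequality, and also Markov's inequality with Lemma 4.2. The following events have probability $1-o(1)$, for the stationary and the tilted chain respectively:

$$\mathcal A=\Big\{\sum_{k<T}(\Lambda_k+V(w_k))\le\varepsilon d\ln d,\quad\max_{n\le T}\Big|\sum_{k<n}M_k\Big|\le\frac{\varepsilon d}{(\ln d)^{1/4}}\Big\},$$

$$\tilde{\mathcal A}=\Big\{\sum_{k<T}\tilde\Lambda_k\le bd,\quad\max_{n\le T}\Big|\sum_{k<n}\tilde M_k\Big|\le\frac{\varepsilon d}{(\ln d)^{1/4}}\Big\}.$$

*Step 2: coupling the step lengths.* Start two runs from $w_0=\tilde w_0$, drawn from $\pi$, and let $h_k=h(w_k,\tilde w_k)$. Call step $k$ *coupled* if $h_0+\dots+h_k\le1/\ln d$. In a coupled step, both runs use the same $\theta_\star$. Each run then draws its gain from its own conditional distribution given $\theta_\star$, which is tilted for the second run. In the other steps, the runs move independently with their own kernels.

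Under $P$, the common $\theta_\star$ is drawn from its distribution at $w_k$. Under $P'$, it is drawn from its distribution at $\tilde w_k$. The first run is the stationary chain under $P$, and the second is the tilted chain under $P'$.

We use the classical Hellinger martingale (see [12]). The process $\sqrt{dP'/dP}\big/\prod(1-h_k)$, with the product taken over the coupled steps, is a $P$-martingale with mean one. The product is at least $1-1/\ln d$. So $E\sqrt{dP'/dP}\ge1-1/\ln d$ at time $T$, and the total variation distance between $P$ and $P'$ tends to zero. Consequently, $G=\mathcal A\cap\tilde{\mathcal A}$ satisfies $P(G)\to1$.

On $G$, all the steps are coupled. To see this, suppose that the steps before $n$ are. Then

$$\delta_n:=w_n-\tilde w_n=\bar\delta_n+o(\varepsilon),\qquad\bar\delta_n=\frac1d\sum_{k<n}(\tilde\Lambda_k+s_k-\Lambda_k),\tag{17}$$

and $|\delta_k|\le2b$ for $k\le n$. By (6), $\delta_k^2\lesssim L(w_k)+L(\tilde w_k)$. If $n<T$, it follows that $\sum_{k\le n}\delta_k^2\lesssim bd$, and Lemma 5.1 gives

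$$\sum_{k\le n}h_k\lesssim(\varepsilon^3bd+b^2\varepsilon^3d\ln d)\ln^4d\lesssim(\ln d)^{-2}.$$

So step $n$ is coupled too. By induction, (17) and $|\delta_n|\le2b$ hold on $G$ for all $n\le T$.

*Step 3: the mean difference blows up.* Expectations are now taken under $P$, and error terms are uniform in $k<T$. By (7) and $\tau_1^2\lesssim\varepsilon^3$,

$$L(w)\ge\tfrac{c^2}2\big((1-o(1))w^2-o(\varepsilon^2)\big)\quad\text{for }|w|\le2/\ln d.\tag{18}$$

Let $\bar w=E_\pi[w;|w|\le1/\ln d]$. Then (10) and (18) give $|\bar w|\le(1+o(1))\varepsilon$. Set

$$x_k=(E[\bar\delta_k;G]-\bar w)/\varepsilon .$$

We have $x_0\ge-1-o(1)$ and $|x_k|\lesssim b/\varepsilon$.

Let $G_k=G\cap\{|w_k|\le1/\ln d\}$. On this event, $|\tilde w_k|\le2/\ln d$. Since $w_k$ has distribution $\pi$ and $P(G)\to1$, the Cauchy–Schwarz inequality gives $E[w_k;G_k]=\bar w+o(\varepsilon)$. Also, $P(G\setminus G_k)\lesssim\varepsilon^2\ln^2d=o(\varepsilon)$. Hence

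$$E[\tilde w_k;G_k]=-\varepsilon x_k+o(\varepsilon).$$

By (18) and the Cauchy–Schwarz inequality,

$$E[\tilde\Lambda_k;G]\ge E[L(\tilde w_k);G_k]\ge\tfrac{c^2}2\varepsilon^2\big((1-o(1))x_k^2-o(1)\big).$$

Furthermore, $E[s_k;G]\ge\frac{c^2}2\varepsilon^2(U(k\Delta)-o(1))$. Since $\Lambda_k\ge0$, we also have $E[\Lambda_k;G]\le c^2\varepsilon^2/2$. Substituting into (17), we obtain

$$x_{k+1}\ge x_k+\Delta\big[(1-o(1))x_k^2-1+U(k\Delta)-o(1)\big].\tag{19}$$

The right-hand side is increasing in $x_k\ge-\alpha$. On $[0,2t_0]$, the function $x^*$ satisfies

$$dx^*/dt=x^{*2}-1+U-(\alpha^2-1),\qquad x^*(0)<-1,\qquad x^*(2t_0)>1 .$$

The slack $\alpha^2-1$ absorbs the error terms. By induction, $x_k\ge x^*(k\Delta)$ for $k\le k_0=\lfloor2t_0/\Delta\rfloor$.

Thus $x_{k_0}$ exceeds a constant larger than $1$. From then on, (19) gives $x_{k+1}\ge x_k+a_1\Delta x_k^2$, where $a_1>0$ depends only on $\alpha$ and $t_0$. As $\Delta x_k\to0$, this implies

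$$0<1/x_{k+1}\le1/x_k-a_1\Delta/2 .$$

This cannot hold for more than $2/(a_1\Delta)$ steps. Choosing $t_1=2t_0+3/a_1$ gives a contradiction. □

Letting $\gamma\to1$ in Theorems 3.1 and 5.1 proves Eq. (1).

## 6. Discussion

For Gaussian mutations, fixed $\lambda\ge2$ and large dimension, the rate of self-adaptation on the sphere can be brought within a factor $1-(1+o(1))\varepsilon_d^2$ of the best adaptive rate, and no closer. The choice of the distribution matters already at first order, since lognormal factors with median one stay a fixed fraction away.

The value of $\varepsilon_d$ comes from a balance. A strategy that aims at a relative loss $\varepsilon^2$ is protected from a collapse of its step length by a barrier of height $4d\varepsilon^3/(3v)$. Up to logarithms, collapses add a relative loss of $\varepsilon\exp(-4d\varepsilon^3/(3v))$. This is smaller than $\varepsilon^2$ once the barrier exceeds about $\frac13\ln d$.

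The results are asymptotic, and we have not estimated the dimension from which the distribution (8) outperforms the lognormal ones. This distribution is tuned to the sphere, and nothing is claimed about other objective functions. The lower bound concerns factors drawn independently from a fixed distribution, so it does not apply to rules with memory, such as cumulative step length adaptation. The best constant $a_\lambda$ in Theorem 4.1, and the analogue of Eq. (1) for recombinant strategies, remain to be found.

## References

[1] Y. Akimoto, A. Auger, N. Hansen, An ODE method to prove the geometric convergence of adaptive stochastic algorithms, Stochastic Process. Appl. 145 (2022) 269–307.

[2] A. Auger, Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains, Theoret. Comput. Sci. 334 (2005) 35–69.

[3] A. Auger, N. Hansen, Reconsidering the progress rate theory for evolution strategies in finite dimensions, in: Proc. GECCO 2006, ACM, pp. 445–452.

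[4] H.-G. Beyer, Toward a theory of evolution strategies: self-adaptation, Evol. Comput. 3 (3) (1996) 311–347.

[5] H.-G. Beyer, The Theory of Evolution Strategies, Springer, Heidelberg, 2001.

[6] A. Bienvenüe, O. François, Global convergence for evolution strategies in spherical problems: some simple proofs and difficulties, Theoret. Comput. Sci. 306 (2003) 269–289.

[7] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, Oxford, 2013.

[8] B. Doerr, C. Witt, J. Yang, Runtime analysis for self-adaptive mutation rates, Algorithmica 83 (2021) 1012–1053.

[9] M.I. Freidlin, A.D. Wentzell, Random Perturbations of Dynamical Systems, Springer, New York, 1984.

[10] A. Gissler, Linear convergence of evolution strategies to local minima by coupling with quadratic models, arXiv:2611.32263, 2026.

[11] N. Hansen, An analysis of mutative $\sigma$-self-adaptation on linear fitness functions, Evol. Comput. 14 (3) (2006) 255–275.

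[12] J. Jacod, A.N. Shiryaev, Limit Theorems for Stochastic Processes, Springer, Berlin, 1987.

[13] D. Morinaga, K. Fukuchi, J. Sakuma, Y. Akimoto, Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions, arXiv:2103.01578, 2021.

[14] M.R. Sampford, Some inequalities on Mill's ratio and related functions, Ann. Math. Statist. 24 (1953) 130–132.

[15] C. Touré, A. Auger, N. Hansen, Global linear convergence of evolution strategies with recombination on scaling-invariant functions, J. Global Optim. 86 (2023) 163–203.
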